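# A short proof of the prediction bound for private users

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can serve private users by publishing an item covariance matrix and letting each user complete their own ratings. The main theorem of Xin and Jaakkola (2014) bounds the error of this completion. We give a short and complete proof of their bound, with a smaller prefactor. Completing one square compares the user's predictor with exact reconstruction on the true subspace, and this comparison controls both the bias and the noise. The original statement leaves its smallness condition and its constants unspecified. We make them explicit and show that they cannot be relaxed by more than numerical factors.

## 1 Introduction

Low rank recommender systems allow a division of labor. A server learns how items co-vary from the users who agree to share their ratings. Any other user can download the result and fill in their missing ratings by ridge regression, without revealing anything. The statistical question is how the server's estimation error and the user's own noise affect the completed ratings.

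Xin and Jaakkola answer this question in their main result ([8], Theorem 3.5). The only proof we know is the sketch in their supplement. (We have not compared with the treatment of privacy in the thesis [7].) The sketch describes the prediction as the minimizer of a quadratic form in the inverse of the regularized covariance. It splits the error between the true subspace and its complement, invokes upper and lower perturbation bounds for the inverse on these two subspaces, and recombines the pieces. The perturbation bounds and the noise estimate are not written out. An earlier guarantee for new users, due to Wang and Xu ([5], Theorem 4), concerns unregularized least squares with noiseless ratings.

We use the optimality of the prediction *weights* instead. Their objective is linear in the covariance, so the estimation error enters additively. There is no inverse to perturb and no splitting between subspaces.

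The ingredients are classical. Bounding optimal kriging weights by trying other weights is the method of Wu and Schaback ([6]); see [3, Section 3.5] for the regularized objective. Obtaining trial weights from a sampling inequality is the norming set idea of Jetter, Stöckler and Ward ([2]). Our noise estimate is the Gaussian averaging argument of Hsu, Kakade and Zhang ([1]). What we add is that a single such comparison, kept as a matrix inequality, supplies every norm bound that the theorem needs.

## 2 Problem formulation and summary of results

**Prediction setup** Let $\Sigma^*$ and $\Sigma$ be positive semi-definite $m\times m$ matrices, the true item covariance and its estimate. Write
$$E=\Sigma-\Sigma^*,\qquad \|E\|_F\le\delta .$$
Let $S$ be the range of $\Sigma^*$, let $r\ge1$ be its dimension, and let $\beta_1$ be the smallest nonzero eigenvalue of $\Sigma^*$. Unmarked norms are Euclidean for vectors and spectral for matrices.

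A user with true ratings $\mathring x\in S$ has rated a set $\phi$ of $k$ items, $1\le k<m$, which we list first. With $g=\gamma m/k$, the assumption $\phi\in\mathcal D(\gamma)$ of [8] reads
$$\|x\|^2\le g\,\|x_\phi\|^2\qquad\text{for all }x\in S. \tag{1}$$
The user observes $x_\phi=\mathring x_\phi+\epsilon$ and predicts
$$\hat x_{\phi^c}=Kx_\phi,\qquad K=\Sigma_{\phi^c,\phi}(\lambda I+\Sigma_{\phi,\phi})^{-1}. \tag{2}$$
Here $\lambda>0$ is the parameter called $\lambda'$ in [8]. Only $\epsilon$ is random. Its coordinates are independent and $Sub(\sigma^2)$, so that
$$\mathrm E\exp(u^T\epsilon)\le\exp(\sigma^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^k. \tag{3}$$

**The bound to be proved** Theorem 3.5 of [8] asserts that, for $\delta\ll\beta_1$ and constants $c_1,c_2>0$,
$$\|\hat x_{\phi^c}-\mathring x_{\phi^c}\|\le 2\sqrt{\lambda+\delta}\,(\sqrt g+1)\left(\frac{\|\mathring x\|}{\sqrt{\beta_1}}+\frac{2c_1\sigma k^{1/4}}{\sqrt\lambda}\right) \tag{4}$$
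with probability at least $1-\exp(-c_2\min(c_1^4,\sqrt k\,c_1^2))$. The rank $r$ is fixed throughout their analysis.

**Summary of contributions**

**1)** We prove an error bound that holds for all $\delta$ and $\lambda$. It gives (4), with $\sqrt g$ in place of $\sqrt g+1$, with explicit constants and an explicit threshold for $\delta/\beta_1$. See section 3.

**2)** We show that the threshold and the range of $c_1$ are optimal up to numerical factors. In particular, (4) is false if "$\delta\ll\beta_1$" is taken to mean a universal bound on the ratio, or if one value of $c_1$ must serve all ranks. See section 4, which the proof does not use.

## 3 Analysis

Throughout, let
$$B=\sqrt{g(\lambda+\delta)},\qquad d=\max(r,\sqrt k),\qquad R=[\,K,\ -I\,].$$
By (2), the error is the sum of a bias term and a noise term,
$$\hat x_{\phi^c}-\mathring x_{\phi^c}=R\mathring x+K\epsilon. \tag{5}$$

### 3.1 Stability of the predictor

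Condition (1) provides weights that reconstruct every vector of $S$ exactly. Their residual annihilates $\Sigma^*$, so in the ridge objective they pay only for $E$ and for the penalty. The optimal weights $K$ pay no more, which gives the first lemma. The second lemma is a standard tail bound.

**Lemma 3.1.** *We have $\|R\Sigma^{1/2}\|\le B$, $\ \|K\|\le\|R\|\le B/\sqrt\lambda$, and $\|K\|_F^2\le dB^2/\lambda$.*

**Lemma 3.2** (cf. [1])**.** *If $\|A\|\le1$, $\|A\|_F^2\le d$ and $t>0$, then $\|A\epsilon\|\le\sigma\sqrt{2d+4t}$ with probability at least $1-e^{-t}$.*

### 3.2 Prediction accuracy

The threshold for $\delta/\beta_1$ is expressed through
$$\rho=\frac12\sqrt{\frac{\lambda}{\beta_1}}+\frac{c_1\sigma k^{1/4}}{\|\mathring x\|},$$
with $\rho=\infty$ when $\mathring x=0$.

**Theorem 3.3.** *For every $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat x_{\phi^c}-\mathring x_{\phi^c}\|\le B\left(\frac{\sqrt{\beta_1+\delta}}{\beta_1}\|\mathring x\|+\frac{\delta\|\mathring x\|}{\beta_1\sqrt\lambda}+\frac{\sigma\sqrt{2d+4t}}{\sqrt\lambda}\right). \tag{6}$$
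*In particular, if $\delta/\beta_1\le\min(1,\rho)$ and $c_1k^{1/4}\ge\sqrt d$, then (4) holds, even with $\sqrt g$ in place of $\sqrt g+1$, with probability at least $1-\exp(-\sqrt k\,c_1^2)$.*

This gives the theorem of [8] with $c_2=1$ and any $c_1\ge\sqrt r$. When $k\ge r^2$, any $c_1\ge1$ will do. The proofs are in the supplementary material below.

The exponent $1/4$ deserves comment, since $\|\epsilon\|$ itself is typically of order $\sigma\sqrt k$. A perturbation of Frobenius norm $\delta$ has trace at most $\delta\sqrt k$ on any $k$-dimensional subspace. It therefore adds only of order $\sqrt k$ to $\|K\|_F^2$, which is the quantity that governs the noise.

The threshold is mild in the setting of [8]. With $N$ ratings from $n$ public users, the regularization in their Theorem 3.2 makes our $\lambda$ proportional to $\sigma\sqrt{N/(nm)}\log N$. In their regime $N>\xi nm$, with $\sigma>0$, this eventually exceeds $4\beta_1$. Then $\rho\ge1$, and the condition on $\delta$ is just $\delta\le\beta_1$.

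One may also take $\sigma$ to be the $\psi_2$ norm of the centered noise. In that case (3) holds with $C\sigma$ for an absolute constant $C$ ([4], Lemma 5.5). Applying the theorem with $C\sigma$ and $c_1/C$ leaves (4) and $\rho$ unchanged, and gives $c_2=C^{-2}$ whenever $c_1k^{1/4}\ge C\sqrt d$.

## 4 Range of validity

We now check that neither condition in Theorem 3.3 is an artifact of the proof. The problem is unchanged by a common scaling of $(\Sigma,\Sigma^*,\lambda,\delta)$, and it is homogeneous in $(\mathring x,\epsilon,\sigma)$. The normalization in the first statement is therefore harmless.

**Proposition 4.1.** *Let $\beta_1=\|\mathring x\|=1$, $k\ge2$, $\lambda>0$, $\sigma\ge0$ and $c_1\ge1$. Whenever $300\rho\le\delta\le1$, there is an instance with these parameters and $r=1$ in which (4) fails with probability one.*

Since $\rho\to0$ as $\lambda,\sigma\to0$, failure occurs at arbitrarily small values of $\delta/\beta_1$. The bound (6) remains valid there.

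**Proposition 4.2.** *Let $1\le r\le k$, $\sigma>0$ and $0<c_1k^{1/4}\le\sqrt d/42$. There is an instance with these parameters and $\delta/\beta_1\le\min(1,\rho)$ in which (4) fails with probability one.*

## 5 Conclusion

The prediction guarantee of Xin and Jaakkola follows from one completed square and a standard sub-Gaussian estimate. The same argument explains the factor $k^{1/4}$, determines the range of validity of the guarantee up to numerical factors, and gives a bound that holds outside that range.

## References

[1] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, 2012. arXiv:1110.2842.

[2] K. Jetter, J. Stöckler and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation* 68:733–747, 1999.

[3] M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.

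[4] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

[5] Y.-X. Wang and H. Xu. Stability of matrix factorization for collaborative filtering. *ICML*, 2012. arXiv:1206.4640.

[6] Z. Wu and R. Schaback. Local error estimates for radial basis function interpolation of scattered data. *IMA Journal of Numerical Analysis* 13:13–27, 1993.

[7] Y. Xin. *Challenges in recommender systems: scalability, privacy, and structured recommendations.* PhD thesis, MIT, 2015.

[8] Y. Xin and T. Jaakkola. Controlling privacy in recommender systems. *Advances in Neural Information Processing Systems* 27:2618–2626, 2014, with supplementary material.

## Supplementary Material

**Lemma 3.1.** *We have $\|R\Sigma^{1/2}\|\le B$, $\ \|K\|\le\|R\|\le B/\sqrt\lambda$, and $\|K\|_F^2\le dB^2/\lambda$.*

*Proof.* By (1), a vector $x\in S$ is determined by $x_\phi$, and $\|x_{\phi^c}\|^2\le(g-1)\|x_\phi\|^2$. Let $L$ be the linear map $x_\phi\mapsto x_{\phi^c}$, extended by zero on the orthogonal complement of its domain, and put $T=[\,L,\ -I\,]$. Then
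$$T\Sigma^*=0,\qquad \|T\|^2=1+\|L\|^2\le g,\qquad \|L\|_F^2\le r\|L\|^2\le rg.$$

Let $H=\lambda I+\Sigma_{\phi,\phi}$, so that $\Sigma_{\phi^c,\phi}=KH$. Completing the square gives, for any matrix $W$ of the same shape as $K$,
$$[W,-I]\,\Sigma\,[W,-I]^T+\lambda WW^T=(W-K)H(W-K)^T+\Sigma_{\phi^c,\phi^c}-KHK^T .$$
This is smallest in the semi-definite order at $W=K$. Comparing with $W=L$ and using $T\Sigma^*=0$, we get
$$R\Sigma R^T+\lambda KK^T\ \preceq\ TET^T+\lambda LL^T. \tag{7}$$

Adding $\lambda I$ to both sides gives
$$R\Sigma R^T+\lambda RR^T\preceq T(E+\lambda I)T^T\preceq B^2I.$$
Both terms on the left are positive semi-definite and $K$ is a block of $R$, so the first two claims follow.

For the third, let $\Pi$ be the orthogonal projector onto the range of $K$, which has dimension at most $k$. Taking the trace of (7) against $\Pi$ and dropping the nonnegative first term gives
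$$\lambda\|K\|_F^2\le\|\Pi\|_F\|TET^T\|_F+\lambda\|L\|_F^2\le\sqrt k\,g\delta+\lambda rg\le dB^2.\qquad\square$$

**Lemma 3.2.** *If $\|A\|\le1$, $\|A\|_F^2\le d$ and $t>0$, then $\|A\epsilon\|\le\sigma\sqrt{2d+4t}$ with probability at least $1-e^{-t}$.*

*Proof.* We may assume $\sigma>0$. Let $z$ be an independent standard Gaussian vector, and let $s_j\le1$ be the singular values of $A$. By (3),
$$\mathrm E\exp\frac{\|A\epsilon\|^2}{4\sigma^2}=\mathrm E\exp\frac{z^TA\epsilon}{\sqrt2\,\sigma}\le\mathrm E\exp\frac{\|A^Tz\|^2}{4}=\prod_j\Big(1-\frac{s_j^2}{2}\Big)^{-1/2}\le e^{d/2}.$$
The last step uses $(1-u)^{-1/2}\le e^u$ for $0\le u\le\frac12$. Now apply Markov's inequality. $\square$

**Theorem 3.3.** *The bound (6) holds with probability at least $1-e^{-t}$. If $\delta/\beta_1\le\min(1,\rho)$ and $c_1k^{1/4}\ge\sqrt d$, then (4) holds, with $\sqrt g$ in place of $\sqrt g+1$, with probability at least $1-\exp(-\sqrt k\,c_1^2)$.*

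*Proof.* Since $\mathring x\in S$, we can write $\mathring x=\Sigma^*a=\Sigma a-Ea$ with $\|a\|\le\|\mathring x\|/\beta_1$. Then
$$\|\Sigma^{1/2}a\|^2=a^T\mathring x+a^TEa\le(\beta_1+\delta)\|\mathring x\|^2/\beta_1^2 .$$
By (5),
$$\|\hat x_{\phi^c}-\mathring x_{\phi^c}\|\le\|R\Sigma^{1/2}\|\,\|\Sigma^{1/2}a\|+\|R\|\,\delta\|a\|+\|K\epsilon\| .$$
Lemma 3.1 bounds the first two terms. It also shows that Lemma 3.2 applies to $A=\sqrt\lambda K/B$, which bounds the third. This proves (6).

For the second claim take $t=\sqrt k\,c_1^2\ge d$. The three terms in the parentheses of (6) are at most
$$\frac32\,\frac{\|\mathring x\|}{\sqrt{\beta_1}},\qquad \frac12\,\frac{\|\mathring x\|}{\sqrt{\beta_1}}+\frac{c_1\sigma k^{1/4}}{\sqrt\lambda},\qquad \frac{3c_1\sigma k^{1/4}}{\sqrt\lambda},$$
by $\delta\le\beta_1$, by $\delta/\beta_1\le\rho$, and by $2d+4t\le9t$, respectively. Adding them gives the claim. $\square$

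The remaining two proofs concern sharpness only. In both, $\phi=\{1,\dots,k\}$ and the noise coordinates are independent and uniform on $\{-\sigma,\sigma\}$, so (3) holds.

**Proposition 4.1.** *For $\beta_1=\|\mathring x\|=1$, $k\ge2$, $c_1\ge1$ and $300\rho\le\delta\le1$, the bound (4) can fail with probability one.*

*Proof.* Put $\eta=\delta/4$, so that $75\rho\le\eta\le1/4$. The definition of $\rho$ gives $\sqrt\lambda\le2\rho\le\eta$ and $\sigma\le\rho\le\eta/8$. Take $m=k+1$, $\Sigma^*=e_1e_1^T$, $\mathring x=e_1$, $g=1$, and
$$\Sigma=vv^T+ww^T,\qquad v=e_1+\eta e_2,\qquad w=\sqrt\lambda\,e_2+\sqrt\eta\,e_m .$$
Then $\|E\|_F\le\sqrt{2\eta^2+\eta^4}+\lambda+\eta\le\delta$. Inverting the leading $2\times2$ block in (2) gives
$$\hat x_m=\sqrt{\frac\eta\lambda}\cdot\frac{-\eta(1+\epsilon_1)+(1+\lambda)\epsilon_2}{2+\eta^2+2\lambda}.$$
In the last fraction, the numerator has absolute value at least $\eta-2\sigma\ge3\eta/4$, and the denominator is at most $3$. As $\mathring x_m=0$, the error is at least
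$$\frac\eta4\sqrt{\eta/\lambda}>18\rho\sqrt{\eta/\lambda}.$$
The right side of (4) equals $8\rho\sqrt{1+4\eta/\lambda}\le8\sqrt5\,\rho\sqrt{\eta/\lambda}$, which is smaller. $\square$

**Proposition 4.2.** *For $1\le r\le k$, $\sigma>0$ and $0<c_1k^{1/4}\le\sqrt d/42$, the bound (4) can fail with probability one although $\delta/\beta_1\le\min(1,\rho)$.*

*Proof.* Take $m=2k$, $u_j=(e_j+e_{k+j})/\sqrt2$, $\Sigma^*=\sum_{j\le r}u_ju_j^T$, $\mathring x=0$ and any $0<\lambda\le1/\sqrt k$. Thus $\beta_1=1$, $g=2$ and $\rho=\infty$. If $\Sigma=\sum_{j\le k}s_ju_ju_j^T$, then $K$ is diagonal with entries $s_j/(2\lambda+s_j)$. Such an entry is at least $1/3$ when $s_j\ge\lambda$.

If $d=r$, let $\Sigma=\Sigma^*$ and $\delta=0$. The error is at least $\sigma\sqrt r/3$, while the right side of (4) is $4(1+\sqrt2)c_1\sigma k^{1/4}<\sigma\sqrt r/3$.

If $d=\sqrt k$, then $c_1\le1/42$. Let $\Sigma=\Sigma^*+\lambda\sum_{j\le k}u_ju_j^T$ and $\delta=\lambda\sqrt k\le1$. The error is at least $\sigma\sqrt k/3$, while the right side of (4) is
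$$4(1+\sqrt2)\sqrt{1+\sqrt k}\;c_1\sigma k^{1/4}<14c_1\sigma\sqrt k\le\sigma\sqrt k/3.\qquad\square$$
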